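# Pathwise Decay Rates of Two-Community Gossip Opinion Dynamics with Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a single run of gossip opinion dynamics forgets its initial state. The $m$ regular agents form two equal communities with block weights, and each has the same total weight to stubborn agents. We assume that the probabilities of stubborn and inter-community interactions converge to positive limits. For times $m\log m\ll t\le e^{o(m)}$, we determine the exponential decay rates of the $o(m)$ largest singular values of the random transition matrix. All but at most two share one explicit bulk rate, which in general is not a rate of the expected dynamics. The rates of the overall average and of the community gap are absorbed into the bulk at sharp thresholds. In particular, when more than a fraction $4\log2/(1+3\log 2)\approx0.9$ of the interactions involve stubborn agents, a typical run forgets strictly faster than its expectation. For each fixed network with stubborn influence, we also show that the transition matrix eventually has rank one, so the stationary distribution is carried by countably many lines.

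## 1. Introduction

Random opinion dynamics are usually analyzed through their first two moments. A social process, however, is realized only once, and moments can be dominated by rare realizations. This matters for model reduction, which relies on a few slow modes separating from the rest. We ask which slow modes of the expected dynamics are present in a typical run.

### 1.1 Related Work

The gossip model was analyzed in [2], and its version with stubborn agents in [3]. Xing and Johansson [1] study it on a weighted graph with two communities. The expected update matrix there has three decay rates $\lambda_1,\lambda_2,\lambda_3$, belonging to the overall average, the community gap, and the disagreement within communities. They describe the transient behavior when the weights have different orders, and prove Wasserstein convergence at rate $\lambda_1$.

Almost sure rates of consensus algorithms are given by Lyapunov exponents [4–6], which are generally bounded or simulated rather than computed. An exact rate for convergence in probability is found in [7]. On time scales of order $m\log m$, a splitting approximation yields cutoff for repeated averages [8]. On random regular graphs, the $L^2$ mixing time has a transition between the random walk rate and a slower mechanism [9]. Without stubborn agents, a product of symmetric gossip matrices can have rank one only when $m$ is a power of two [10].

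The closest results come from statistical physics. Directed polymers on trees have a freezing transition [11]. Cook and Derrida [12] used an analogy with such polymers to predict the largest Lyapunov exponent of sparse random matrix products. With signed weights they found three phases, dominated by the mean, by the variance, or by extreme paths. These phases were established on trees in [13], and products of dense positive matrices are treated in [14]. The function $\psi(q)/q$ used below is, up to sign, the spectral function of kinetic Maxwell models [15].

### 1.2 Contribution

We compute the pathwise counterparts of $\lambda_1,\lambda_2,\lambda_3$ in the model of [1], assuming that the interaction probabilities converge.

Theorem 1 gives the rate of the largest singular value for all $t\gg m\log m$, and the limit of the top Lyapunov exponent. Theorem 2 gives the next $o(m)$ rates. It holds up to time $e^{o(m)}$ if stubborn and inter-community interactions both have positive limiting probability. It holds up to time $m^{1+o(1)}$ whenever interactions between regular agents do. Theorem 3 shows that some upper limit on time is necessary.

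The three mechanisms predicted in [12] all occur. To our knowledge, they have not previously been established for the lower singular values of a sparse random matrix product. Results on trees do not suffice, because the tree approximation fails after order $m\log m$ steps, signed contributions can cancel, and the averaging matrices are singular. The main tool is a truncated measure of disagreement whose decay can be controlled simultaneously on a subspace of dimension proportional to $m$.

### 1.3 Outline

Section 2 formulates the problem, and Section 3 gives the results. Section 4 evaluates them in examples, and Section 5 concludes. The three main lemmas are proved in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_i$, and logarithms are natural. For numbers, $\vee$ and $\wedge$ denote maximum and minimum. Unless stated otherwise, limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $m$ and may change between occurrences.

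## 2. Problem Formulation

Consider an undirected graph with weights $a_{ij}$ and total edge weight $\alpha$. It has $m$ regular agents with opinions $X(t)\in\mathbb R^m$, and stubborn agents with fixed opinions $z^s$. At each step, edge $\{i,j\}$ is drawn independently with probability $a_{ij}/\alpha$. Its regular endpoints move to the average of the two opinions. Thus
$$X(t+1)=Q(t)X(t)+U(t),$$
where

- a *regular step* between $i$ and $j$ has $Q(t)=I-\frac12(e_i-e_j)(e_i-e_j)^T$ and $U(t)=0$;
- a *stubborn step* between regular $i$ and stubborn $j$ has $Q(t)=I-\frac12e_ie_i^T$ and $U(t)=\frac12z^s_je_i$.

Let $\Phi(t)=Q(t-1)\cdots Q(0)$. Two runs with the same interactions satisfy $X(t)-X'(t)=\Phi(t)(X(0)-X'(0))$. Let $\sigma_1(t)\ge\dots\ge\sigma_m(t)$ be the singular values of $\Phi(t)$, and define
$$\gamma_k(t)=-\frac mt\log\sigma_k(t).$$
Given the interactions, $\sigma_{k+1}(t)$ is the least worst-case error, over $\|X(0)\|\le1$, in linearly predicting $X(t)$ from $k$ linear summaries of $X(0)$.

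**Problem.** Find the limits of $\gamma_k(t)$ in large networks, and determine when they agree with the rates of the expected dynamics.

## 3. Theoretical Analysis

### 3.1 Main Results

The first assumption is the network model of [1].

**Assumption 1 (Network).** The regular agents form communities $\mathcal V_1,\mathcal V_2$ of size $h=m/2$. Two regular agents are joined with weight $l_s>0$ within a community and $l_d>0$ between communities. Each regular agent has total weight $l^{(s)}\ge0$ to stubborn agents. Stubborn agents are not joined to each other.

A step is stubborn with probability $s_m=ml^{(s)}/\alpha$. It joins the two communities with probability $d_m=h^2l_d/\alpha$.

**Assumption 2 (Proportions).** $s_m\to s$ and $d_m\to d$.

**Assumption 3 (Time range).** $t/(m\log m)\to\infty$, and one of the following holds:

- (a) $s>0$, $d>0$, and $\log t=o(m)$;
- (b) $s<1$ and $t\le m^{1+o(1)}$.

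Let $\chi$ equal $1$ on $\mathcal V_1$ and $-1$ on $\mathcal V_2$. By [1, Lemma 1], the symmetric matrix $\mathbb EQ(t)$ has eigenvalues $1-\lambda_1$ on $\mathbf 1$, $1-\lambda_2$ on $\chi$, and $1-\lambda_3$ on $\{\mathbf 1,\chi\}^\perp$. The limits $\mu_k=\lim m\lambda_k$ are
$$\mu_1=\frac s2,\qquad \mu_2=\frac s2+2d,\qquad \mu_3=1-\frac s2 .$$

The pathwise rates are expressed through $\psi(q)=2-s-(4-3s)2^{-q}$. Define
$$g_1=\sup_{0<q\le1}\frac{\psi(q)}q,\qquad \beta=\sup_{0<q\le2}\frac{\psi(q)}q,\qquad g_2=g_1\vee(\mu_2\wedge\beta),\qquad g_3=\beta .$$

For $s<1$, the function $q\psi'(q)-\psi(q)$ decreases strictly from $2(1-s)$ to $s-2$. Its unique positive root $q_*$ maximizes $\psi(q)/q$. Direct calculation gives
$$q_*\ge2\iff s\le s_1:=\frac{4(2\log2-1)}{6\log2-1}\approx0.489,$$
$$q_*\le1\iff s\ge s_2:=\frac{4\log2}{1+3\log2}\approx0.900 .$$
Hence $\beta=\frac12-\frac s8$ for $s\le s_1$. For $s<s_2$ we have $g_1=\mu_1<\beta$. For $s\ge s_2$ we have $g_1=g_2=\beta$, and this exceeds $\mu_1$ if $s>s_2$. At $s=1$, $\beta=\log2$.

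To explain $\psi$, start with one particle of weight one. Independently, each particle halves its weight at rate $s$, and splits into two particles of half its weight at rate $2(1-s)$. Denote the weights at time $T$ by $w_\ell(T)$.

**Lemma 1.** *Under Assumptions 1–2, the following hold.*

*(i) $\Phi(t)$ is a contraction in every $\ell^q$ norm with $q\ge1$, and each $\sigma_k(t)$ is nonincreasing in $t$. The law of $\Phi(t)$ is invariant under transposition, and under conjugation by permutations that preserve or exchange the communities.*

*(ii) If $t/m\to T<\infty$, the multiset of nonzero entries in any given row or column of $\Phi(t)$ converges in distribution to $\{w_\ell(T)\}$.*

*(iii) $\mathbb E\sum_\ell w_\ell(T)^q=e^{-\psi(q)T}$ for $q\ge0$. The expected number of particles of weight $2^{-j}$ is $e^{-(2-s)T}[(4-3s)T]^j/j!$.*

*Proof.* The $Q(t)$ are i.i.d., symmetric and doubly substochastic, and their law has the stated permutation symmetry. This gives (i).

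For (ii), follow the support of $\Phi(t)e_i$. Each member takes part in a stubborn step with probability $s_m/m$, and in a regular step with probability $2(1-s_m)/m$. While the support is bounded, a step joins two members with probability $O(m^{-2})$. All other steps act as in the particle system, which does not explode. Rows follow by transposition.

The expectation in (iii) solves $f'=[s(2^{-q}-1)+2(1-s)(2^{1-q}-1)]f=-\psi(q)f$. Expanding in powers of $2^{-q}$ gives the last claim. □

The next lemma bounds products of singular values from above. It is proved in Appendix A.

**Lemma 2.** *Suppose that Assumptions 1–2 hold, $s<s_2$, and $t/(m\log m)\to\infty$. For $k\le3$ and $\varepsilon>0$, w.h.p. $\sum_{j\le k}\gamma_j(t)\ge\sum_{j\le k}g_j-\varepsilon$.*

For lower bounds we use the truncated disagreement
$$F(x)=\min_{z\in\operatorname{span}(\mathbf 1,\chi)}\frac1m\sum_{i=1}^m\big[(x_i-z_i)^2\wedge1\big].$$
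Unlike a variance, it cannot be dominated by a few agents.

**Lemma 3.** *Suppose that Assumptions 1–2 hold and $s<1$. For every $\varepsilon>0$ and every sufficiently small $\delta>0$, there is $c>0$ such that the following holds for large $m$. Let $t\ge1$, and let $V\subset\mathbb R^m$ be a deterministic subspace with $\dim V\le cm$. With probability at least $1-te^{-cm}$,*
$$\|\Phi(t')x\|\ge c\sqrt m\,e^{-(\beta+\varepsilon)t'/m}$$
*for all $t'\le t$ and all $x\in V$ with $F(x)\ge\delta$.*

**Lemma 4.** *Suppose that Assumptions 1–3 hold, $s<s_2$, and $\mu_2<\beta$. For every $\varepsilon>0$, w.h.p. $\gamma_1(t)+\gamma_2(t)\le\mu_1+\mu_2+\varepsilon$.*

These two lemmas are proved in Appendices B and C. We now state the main results.

**Theorem 1.** *Suppose that Assumptions 1–2 hold. If $t/(m\log m)\to\infty$, then $\gamma_1(t)\to g_1$ in probability. For fixed $m$, $\lim_{t\to\infty}\gamma_1(t)$ exists almost surely and is a constant. This constant tends to $g_1$ as $m\to\infty$.*

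*Proof.* For $0<q\le1$ we have $2|(a+b)/2|^q\le2^{1-q}(|a|^q+|b|^q)$. Applying this at each step gives
$$\mathbb E\sigma_1(t)^q\le\mathbb E\sum_{i,j}\Phi(t)_{ij}^q\le m\,e^{-(\psi(q)+o(1))t/m}.$$
Markov's inequality and optimization over $q$ yield $\mathbb E(g_1-\gamma_1(t))^+\to0$. It remains to prove $\limsup\mathbb E\gamma_1(t)\le g_1$.

Fix an integer $T$, and let $S_j$ be the $j$-th column sum of $\Phi(Tm)$. For a probability vector $x$, concavity gives
$$\mathbb E\log\mathbf 1^T\Phi(Tm)x\ge\sum_jx_j\,\mathbb E\log S_j=\mathbb E\log S_1 .$$
Iterating from $x=\mathbf 1/m$, we obtain $\mathbb E\log\sigma_1(t)\ge\lceil t/(Tm)\rceil\,\mathbb E\log S_1$.

The variable $-\log_2S_1$ lies between zero and the number of steps involving agent 1. Thus $T^{-1}\log S_1$ is bounded in $L^2$, uniformly in $m$ and $T$. By Lemma 1,
$$\limsup\mathbb E\gamma_1(t)\le-T^{-1}\,\mathbb E\log\sum\nolimits_\ell w_\ell(T).\tag{1}$$

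For $s<1$, the positions $-\log w_\ell(T)$ at integer times form a supercritical branching random walk without extinction, and $\sum_\ell w_\ell(1)\le1$. We use two classical facts:

- $-T^{-1}\log\max_\ell w_\ell(T)\to\sup_{q>0}\psi(q)/q$ almost surely [16].
- If $\psi'(1)>\psi(1)$, then $e^{\psi(1)T}\sum_\ell w_\ell(T)$ has an almost surely positive limit [17].

Use the first fact when $s_2\le s<1$, the second when $s<s_2$, and the Poisson law of large numbers when $s=1$. By uniform integrability, the upper limit of the right side of (1) as $T\to\infty$ is at most $g_1$.

For fixed $m$, the almost sure constant limit exists by the Furstenberg–Kesten theorem [18]. Its convergence to $g_1$ follows by taking $t=t(m)$ sufficiently large. □

**Remark 1.** The expected average opinion relaxes exactly as $(1-\lambda_1)^t$, so the exponent of the Wasserstein bound in [1, Theorem 3] cannot be improved. For $s>s_2$, however, that exponent is produced by rare runs. The strong-influence regime of [1] has $s=1$, and there a typical run forgets at $2\log2\approx1.39$ times the expected rate.

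**Theorem 2.** *Suppose that Assumptions 1–3 hold. Then, in probability,*
$$\gamma_2(t)\to g_2,\qquad \gamma_k(t)\to\beta\quad\text{for every sequence }3\le k=o(m).$$
*Moreover, for every $\varepsilon>0$ there is $c>0$ such that $\gamma_{\lfloor cm\rfloor}(t)\le\beta+\varepsilon$ w.h.p.*

*Proof.* Let $h'=\lfloor h/2\rfloor$. By Kashin's theorem [19], $\mathbb R^{h'}$ has a subspace of dimension $\lfloor h'/2\rfloor$ on which $\sum_i|y_i|\ge c\sqrt{h'}\|y\|$, with an absolute constant $c$. Embed it by $x=(y,-y,0)$, placing both copies in $\mathcal V_1$.

If $\|x\|=\sqrt m$, the Paley–Zygmund inequality shows that a fixed fraction of the $|y_i|$ exceed a fixed constant. Every real number is at distance at least $|y_i|$ from one of $\pm y_i$. Hence $F(x)$ is bounded below by an absolute constant. Apply Lemma 3, with $\varepsilon/2$, to a subspace of dimension $\lfloor cm\rfloor$ for small $c$. The min–max principle gives the last assertion.

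If $s\ge s_2$, then $\gamma_1(t)\to\beta$ by Theorem 1, and the result follows by monotonicity in $k$.

Let $s<s_2$. W.h.p. $\gamma_1+\gamma_2\le g_1+g_2+2\varepsilon$. This follows from Lemma 4 if $\mu_2<\beta$, and otherwise from Theorem 1 and the last assertion. Also $\gamma_3\le\beta+\varepsilon$ w.h.p. Lemma 2 supplies the opposite bounds on the partial sums, so $\gamma_k\to g_k$ for $k\le3$. For $3\le k=o(m)$, use $\gamma_3\le\gamma_k\le\gamma_{\lfloor cm\rfloor}$. □

Call a fixed index $k$ an *isolated slow mode* if $\lim\gamma_k(t)<\beta$.

**Corollary 1.** *Under Assumptions 1–3, the isolated slow modes are as in Table 1. If $s\le s_1$, there are two of them exactly when*
$$\lim\frac{3l_d+l^{(s)}/m}{l_s}<1 .$$

*Proof.* The table restates Theorems 1–2. For $s\le s_1$, the condition $\mu_2<\beta$ reads $3d+s/4<1-s-d$. The numbers $l_d$, $l^{(s)}/m$ and $(1-1/h)l_s$ are proportional to $d_m$, $s_m/4$ and $1-s_m-d_m$. □

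**Table 1. Summary of Main Results under Assumptions 1–3**

| Conditions | Limits of $\gamma_1,\gamma_2,\gamma_3$ | Isolated slow modes |
|---|---|---|
| $s<s_2$ and $\mu_2<\beta$ | $\mu_1,\ \mu_2,\ \beta$ | two |
| $s<s_2$ and $\mu_2\ge\beta$ | $\mu_1,\ \beta,\ \beta$ | one |
| $s\ge s_2$ | $\beta,\ \beta,\ \beta$ | none |

The spectrum in Theorem 2 is long-lived but transient, as the last result shows.

**Theorem 3.** *Fix a network satisfying Assumption 1 with $l^{(s)}>0$. Almost surely, $\Phi(t)$ has rank one for all large $t$. The stationary distribution of $X(t)$ is carried by a countable union of lines.*

*Proof.* A step halves one row of the product or averages two rows. Say that a row has *class* $a$ if it equals $2^na$ for some integer $n$. By suitable halving followed by averaging, rows of classes $a$ and $b$ become two rows of class $a+b$.

We claim that, for even $j\ge2$, one row of class $b$ and $j-1$ rows of class $a$ can be turned into $j$ rows of class $a+b$. The case $j=2$ was just shown. For $j\ge4$, note that class $a$ is also class $a/2$. First make two rows of class $b+a/2$. Then apply the claim inductively to the classes $b+a/2$ and $a/2$, in groups of sizes $2$ and $j-2$.

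Suppose that an even number $j$ of rows have class $a$. Average two further rows, obtaining a common class $b$. The claim, in groups of sizes $2$ and $j$, gives $j+2$ rows of class $a+b$. Since $m$ is even, some finite sequence of steps has a product of rank one. This sequence occurs almost surely. The rank never becomes zero, because all products have positive diagonal.

The stationary distribution is the law of $\sum_{t\ge0}Q(0)\cdots Q(t-1)U(t)$ [1, 3]. Almost surely, $Q(0)\cdots Q(t-1)$ has rank one for some finite $t$. The sum then lies on the translate of its image by the first $t$ terms. This line is determined by a finite sequence of edges. □

### 3.2 Discussion and Extension

Table 1 gives the useful size of a reduced model. In its three rows, respectively, two, one and zero linear summaries already attain the same error exponent as any $o(m)$ summaries. The expected dynamics separates the community gap from the bulk whenever $\lim l_d/l_s<1$. For $s\le s_1$, a typical run requires the stronger condition of Corollary 1.

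The exponent $q$ attaining $\beta$ shows which moment is informative. It equals $2$ for $s\le s_1$, lies in $(1,2)$ for $s_1<s<s_2$, and is below $1$ for $s_2<s<1$. The last range begins when an agent's weight to stubborn agents is about $4.52$ times its weight to regular agents.

We do not determine the rates for $k$ proportional to $m$, the rates with $k\ge2$ when $s=1$, or those beyond time $m^{1+o(1)}$ when $sd=0$. The proofs use permutation symmetry, so sampled stochastic block models would need further arguments.

## 4. Numerical Examples

The following values are evaluations of the formulas, not simulations.

| $(s,d)$ | Expected rates $\mu_1,\mu_2,\mu_3$ | Pathwise rates $g_1,g_2,\beta$ |
|---|---|---|
| $(0.2,\ 0.1)$ | $0.1,\ 0.3,\ 0.9$ | $0.1,\ 0.3,\ 0.475$ |
| $(0.2,\ 0.25)$ | $0.1,\ 0.6,\ 0.9$ | $0.1,\ 0.475,\ 0.475$ |
| $(0.7,\ 0.02)$ | $0.35,\ 0.39,\ 0.65$ | $0.35,\ 0.39,\ 0.421$ |
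| $(0.99,\ 0.002)$ | $0.495,\ 0.499,\ 0.505$ | $0.578,\ 0.578,\ 0.578$ |

In the second row $l_s/l_d\to2.2$, yet there is no second isolated mode. In the last row every pathwise rate exceeds every expected rate.

## 5. Conclusion

For two equal communities and the time ranges of Assumption 3, we found the leading pathwise decay rates of gossip dynamics. They consist of an explicit bulk rate and at most two isolated rates, which disappear at sharp thresholds. The full limiting spectrum and more general networks remain open.

## Appendix A. Proof of Lemma 2

Put $q=q_*\wedge2\in(1,2]$, so that $\psi(q)=q\beta$. For a vector or an array, $\|\cdot\|_q$ denotes the $q$-th root of the *average* of the absolute $q$-th powers of its entries. Define
$$u(x)=\mathbf 1^Tx/m,\quad v(x)=\chi^Tx/m,\quad E_1=\mathbb R^m,\quad E_2=\mathbf 1^\perp,\quad E_3=\{\mathbf 1,\chi\}^\perp .$$
For an integer $T\ge1$, a *window* consists of $N=Tm$ steps, and $B=\Phi(N)$. We first show that, for $m\ge m_0(T)$ and with $C$ independent of $T$,
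$$\mathbb E\|Bx\|_q\le CTe^{-g_kT}\|x\|_q\qquad(x\in E_k,\ k\le3).\tag{2}$$
Let $b(t)=\mathbb E\sum_j\Phi(t)_{ij}^q\le1$. By Lemma 1, this is the same for all rows and columns, and $b(t)\to e^{-q\beta T'}$ when $t/m\to T'$.

**Step 1 (Vectors in $E_3$).** Let $\pi$ be a uniform permutation of $h$ points, and give each entry of an $h\times h$ array mass $1/h$. Consider the map
$$(c_{jk})\mapsto\sum_j\Big(c_{j\pi(j)}-h^{-1}\sum_kc_{jk}\Big).$$
Its norm on $L^1$ is at most 2. The same holds on $L^2$, since the variance is $(h-1)^{-1}$ times the sum of squares of the doubly centered array. By Riesz–Thorin interpolation, its norm on $L^q$ is at most 2.

Let $\Pi$ be an independent uniform community-preserving permutation matrix. Then $\|Bx\|_q$ has the law of $\|B\Pi x\|_q$. For $x\in E_3$, apply the preceding bound to $c_{jk}=B_{ij}x_k$ in each community. This gives $\mathbb E\|Bx\|_q^q\le Cb(N)\|x\|_q^q$, which implies (2) for $k=3$.

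**Step 2 (The vectors $\mathbf 1$ and $\chi$).** For $x(t)=\Phi(t)x$, the variables $v(x(t+1))-(1-\lambda_2)v(x(t))$ are martingale differences. Their conditional absolute $q$-th moments are at most $Cm^{-q}\|x(t)\|_q^q$. Martingale differences satisfy $\mathbb E|\sum\xi_n|^q\le2\sum\mathbb E|\xi_n|^q$ for $1\le q\le2$ [20]. Hence
$$\mathbb E|v(Bx)-(1-\lambda_2)^Nv(x)|^q\le Cm^{-q}\sum_{t<N}(1-\lambda_2)^{q(N-1-t)}\,\mathbb E\|x(t)\|_q^q .\tag{3}$$
The same bound holds for $u$ and $\lambda_1$.

Take $x=me_i$. Then $\mathbb E\|x(t)\|_q^q=m^{q-1}b(t)$, so the right side of (3) tends to
$$C\int_0^Te^{-q\mu_2(T-T')-q\beta T'}\,dT'\le CTe^{-qg_2T}.$$
By transposition, $v(Bx)=\chi^TBe_i$ has the law of $(B\chi)_i$. This proves (2) for $\chi$ with $k=2$, and likewise for $\mathbf 1$ with $k=1$. The general case follows by writing $x=u(x)\mathbf 1+v(x)\chi+y$ with $y\in E_3$.

**Step 3 (Volumes).** For vectors, $x_1\wedge\dots\wedge x_k$ denotes the array of their $k\times k$ minors, indexed by $\{1,\dots,m\}^k$. We call such an array a *wedge*. A matrix acts on a wedge by acting on every factor, and each $Q(t)$ acts as a contraction. Expanding the minors gives
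$$\|x_1\wedge\dots\wedge x_k\|_q\le k!\prod\nolimits_j\|x_j\|_q .\tag{4}$$

Take subspaces $V_1\supset\dots\supset V_{k+1}=\{0\}$ with $\dim V_j=k+1-j$. Choose a unit vector $x_j\in V_j$ at distance one from $V_{j+1}$, in the norm $\|\cdot\|_q$. Call this an *adapted basis*. By the Hahn–Banach theorem, there are norm-one functionals $f_j$ that vanish on $V_{j+1}$ and have $f_j(x_j)=1$. Their tensor product has norm one and takes the value $\det(f_i(x_j))=1$ on the wedge. Thus
$$\|x_1\wedge\dots\wedge x_k\|_q\ge1 .\tag{5}$$

Inside any subspace of dimension $k\le3$ we can arrange $V_j\subset E_j$. By (2), (4), (5) and Hölder's inequality, every wedge $\omega$ satisfies
$$\mathbb E\|B\omega\|_q^{1/k}\le CTe^{-(g_1+\dots+g_k)T/k}\,\|\omega\|_q^{1/k}.$$
Iterate this over $\lfloor t/N\rfloor$ windows for each wedge of coordinate vectors. Up to a factor $m^{O(1)}$, the largest resulting norm at time $t$ is $\sigma_1(t)\cdots\sigma_k(t)$. Since $t\gg m\log m$, Markov's inequality gives, w.h.p.,
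$$\sum_{j\le k}\gamma_j(t)\ge\sum_{j\le k}g_j-\frac{k\log(CT)}T-\frac\varepsilon2 .$$
Choosing $T$ large completes the proof. □

## Appendix B. Proof of Lemma 3

Write $N=Tm$, $B=\Phi(N)$ and $R=e^{(\beta+\varepsilon)T}\ge1$. We find an integer $T$ such that, for small $\delta$ and $c$, every subspace $V$ with $\dim V\le cm$ satisfies
$$\mathbb P\big\{F(RBx)\ge\delta\text{ for all }x\in V\text{ with }F(x)\ge\delta\big\}\ge1-e^{-cm}.\tag{6}$$
Applying (6) to the successive images of $V$ gives $F(R^j\Phi(jN)x)\ge\delta$. The lemma then follows, because $F(z)\le\|z\|^2/m$ and $\|\Phi(t')x\|$ is nonincreasing in $t'$.

The function $\theta\mapsto F(\theta x)$ is continuous and nondecreasing on $[0,\infty)$. It therefore suffices to treat $F(x)=\delta$.

**Step 1 (A growing truncated moment).** Let $W=\sum_\ell[R^2w_\ell(T)^2\wedge1]$. For $q>0$, take $j=\lfloor(4-3s)2^{-q}T\rfloor$. Then $2^{-j}=e^{-\psi'(q)T+O(1)}$. By Lemma 1(iii) and Stirling's formula, the expected number of particles with this weight is $e^{[q\psi'(q)-\psi(q)]T+o(T)}$.

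- If $q_*\le2$, then $\psi'(q_*)=\beta$. Choose $q<q_*$ with $\psi'(q)<\beta+\varepsilon$. The expected number of these particles grows exponentially, and each contributes one to $W$ for large $T$.
- If $q_*>2$, choose $q=2$. These particles contribute $\exp\{T\min(2\psi'(2)-\psi(2),2\varepsilon)+o(T)\}$ to $\mathbb EW$.

In both cases $\mathbb EW\to\infty$. Fix $T$ with $\mathbb EW\ge2100$.

**Step 2 (Tame rows).** Scan the window backward from the set $\{i\}$. Whenever a step involves a member of the set, record it and add its regular agents to the set. The final set is the support of row $i$ of $B$.

Call the row *tame* if at most $K$ steps are recorded and every agent in its support takes part in at most $K$ steps of the window. A tame row has at most $K+1$ nonzero entries, all multiples of $2^{-K}$. An agent lies in the supports of at most $K'=(K+1)^K$ tame rows, since it is joined to each of them by a path of length at most $K$ through agents of degree at most $K$.

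The number of recorded steps is tight, as in Lemma 1(ii). So is the number of steps meeting any fixed-radius neighborhood of $i$ in the interaction graph. Thus a row is tame with probability arbitrarily close to one when $K$ is large. For $k=1,2$, put
$$W_{ik}=\sum_{j\in\mathcal V_k}[R^2B_{ij}^2\wedge1],\qquad Z_k=\frac1m\sum_{i\text{ tame}}W_{ik}.$$
By Lemma 1, we can fix $K$ so that $\mathbb EZ_1=\mathbb EZ_2\ge1010$ for large $m$.

Replacing one step affects a tame row only if its support meets the old or the new step. Hence it changes $Z_k$ by $O(1/m)$. By the bounded differences inequality [21], $Z_1,Z_2\ge1000$ with probability $1-e^{-\Omega(m)}$. Fix such a matrix $B$.

The *type* of a tame row $i$ consists of the community of $i$ and the two multisets of its nonzero entries in $\mathcal V_1$ and $\mathcal V_2$. There are boundedly many types, and each support meets boundedly many others. We can therefore greedily pair all but $O(1)$ tame rows so that paired rows have the same type and disjoint supports. For a pair $p=(i,i')$,
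$$L_p(y):=R\big[(By)_i-(By)_{i'}\big]=\sum\nolimits_\ell Rw_\ell\,(y_{j_\ell}-y_{j'_\ell}).$$
Here the $w_\ell$ are the nonzero entries of row $i$, all indices are distinct, and $j_\ell,j'_\ell$ lie in the same community. In particular, $L_p$ vanishes on $\operatorname{span}(\mathbf 1,\chi)$.

**Step 3 (One vector).** Let $\delta\le1/[2(K+1)^2]$. Given $x$ with $F(x)=\delta$, subtract a minimizing $z$ to obtain $y=x-z$. Call an entry of $y$ *large* if its modulus exceeds one. At most a fraction $2\delta$ of each community is large.

Set $G_p(y)=L_p(y)^2\wedge1$ if $L_p$ involves at most one large entry, and $G_p(y)=0$ otherwise. Let $\Pi$ be an independent uniform community-preserving permutation matrix. Since $(a-b)^2\wedge1\le2(a^2\wedge1)+2(b^2\wedge1)$,
$$F(RB\Pi x)\ge S(y):=\frac1{2m}\sum_pG_p(\Pi y).\tag{7}$$

Up to total variation error $O(1/m)$, the entries in $L_p(\Pi y)$ are independent samples from their communities. For independent samples, the summands $\xi_\ell$ of $L_p$ are independent and symmetric. The Paley–Zygmund inequality for their signs gives the first bound below, and independence gives the second:
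$$\mathbb E\Big[\Big(\sum\xi_\ell\Big)^2\wedge1\Big]\ge\frac1{24}\mathbb E\Big[\Big(\sum\xi_\ell^2\Big)\wedge1\Big]\ge\frac1{24}\Big[1-\prod(1-b_\ell)\Big]\ge\frac1{48}\Big[\Big(\sum b_\ell\Big)\wedge1\Big],$$
where $b_\ell=\mathbb E[\xi_\ell^2\wedge1]$.

Because $F(y)=\delta$, there is a community $\mathcal V_k$ in which two independent entries $Y,Y'$ satisfy $\mathbb E[(Y-Y')^2\wedge1]\ge\delta$. For summands from that community, $b_\ell\ge\delta[R^2w_\ell^2\wedge1]$. Since $\delta W_{ik}\le1$, the last display is at least $\delta W_{ik}/48$.

Two large entries occur in $L_p(\Pi y)$ with probability at most $8(K+1)^2\delta^2$. Summing over the pairs gives, uniformly in $y$ and for large $m$,
$$\mathbb E_\Pi S(y)\ge\frac{\delta Z_k}{192}-2(K+1)^2\delta^2-O(1/m)\ge4\delta .$$
A transposition in $\Pi$ changes $S(y)$ by at most $K'/m$. The bounded differences inequality for permutations [21] yields
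$$\mathbb P_\Pi\{S(y)<3\delta\}\le e^{-c_1m},\qquad c_1=c_1(K,\delta)>0.\tag{8}$$

**Step 4 (All vectors).** Let $H=3\cdot2^K$. Partition $\mathbb R$ into the two rays outside $[-H,H]$ and finitely many intervals of length at most $\delta/(4R)$, so that $[-1,1]$ is a union of cells. The *pattern* of $y$ lists the cells containing its entries.

Suppose that $y$ and $y'$ have the same pattern. If $L_p$ involves two large entries, both values of $G_p$ are zero. If its only large entry has modulus above $H$, both values are one. Otherwise they differ by at most $\delta$. Hence $|S(y)-S(y')|\le\delta$ for every $\Pi$.

All our vectors $y$ lie in $V+\operatorname{span}(\mathbf 1,\chi)$, whose dimension is at most $r=\lfloor cm\rfloor+2$. Patterns are determined by the signs of at most $Cm$ affine functions, where $C$ is an integer independent of $c$. The usual count of faces of a hyperplane arrangement bounds the number of patterns by
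$$\sum_{i\le r}2^i\binom{Cm}i\le(2eCm/r)^r .$$
For small $c$, this is at most $e^{c_1m/2}$.

Apply (8) to one representative of each pattern that arises in Step 3. By (7), with probability $1-e^{-\Omega(m)}$, we have $F(RB\Pi x)\ge\delta$ for all $x\in V$ with $F(x)=\delta$. Finally, $F$ is invariant under $\Pi^{-1}$, and $\Pi^{-1}B\Pi$ has the law of $B$. This proves (6). □

## Appendix C. Proof of Lemma 4

We use the notation of Appendix A and follow a wedge of two vectors, $\omega(t)=\Phi(t)\omega(0)$. Define
$$\Delta(x\wedge y)=u(x)v(y)-u(y)v(x).$$
Then $|\Delta(\omega)|\le\|\omega\|_q$, and $-2\Delta(\omega)$ is the average of $\omega_{ij}$ over $\mathcal V_1\times\mathcal V_2$.

Fix a small $\zeta>0$. Call $\omega$ *aligned* if $|\Delta(\omega)|\ge\zeta\|\omega\|_q$; this includes $\omega=0$. We show that alignment is rarely lost, is quickly regained, and costs little while it is absent. The constants in Steps 1 and 2 do not depend on $\zeta$.

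**Step 1 (Stability).** Let $\rho=(1-\lambda_1)^N(1-\lambda_2)^N$, so that $\rho\to e^{-(\mu_1+\mu_2)T}$. Let $\omega=x_1\wedge x_2$ with an adapted basis, and let $y_j$ be the component of $x_j$ in $E_3$. Then
$$\omega=\Delta(\omega)\,\mathbf 1\wedge\chi+y_1\wedge x_2+(x_1-y_1)\wedge y_2 .$$
By (2) and (4), the norm of the image under $B$ of each of the last two terms has expected square root at most $CTe^{-(\mu_1+\beta)T/2}$. Since $\beta>\mu_2$, we can fix $T$ so that, for all wedges,
$$\mathbb E\|\rho^{-1}B\omega\|_q^{1/2}\le\tfrac12\|\omega\|_q^{1/2}+C_1|\Delta(\omega)|^{1/2}.\tag{9}$$
Using $\|x(t)\|_q\le\|x\|_q$ in (3), we also get, with $\kappa=1-1/q>0$,
$$\mathbb E|\Delta(\rho^{-1}B\omega)-\Delta(\omega)|^{1/2}\le C_1m^{-\kappa/2}\|\omega\|_q^{1/2}.\tag{10}$$

Suppose that $\|\omega(0)\|_q=1$. Put $\omega^{(j)}=\rho^{-j}\omega(jN)$ and $\Delta_j=\Delta(\omega^{(j)})$. The quantities $p_j=\mathbb E\|\omega^{(j)}\|_q^{1/2}$ and $r_j=\mathbb E|\Delta_j-\Delta_0|^{1/2}$ satisfy
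$$p_{j+1}\le p_j/2+C_1(|\Delta_0|^{1/2}+r_j),\qquad r_{j+1}\le r_j+C_1m^{-\kappa/2}p_j .$$
As long as $r_j\le1$, the $p_j$ stay below $1+4C_1$. So for any $J\to\infty$ with $J=m^{o(1)}$, uniformly in $\omega(0)$,
$$r_J=o(1),\qquad p_J\le2C_1|\Delta_0|^{1/2}+o(1).\tag{11}$$

Under Assumption 3(b), start from a multiple of $\mathbf 1\wedge\chi$ and take $J=\lceil t/N\rceil$. Then (11) gives $\sigma_1(t)\sigma_2(t)\ge m^{-O(1)}\rho^J$ w.h.p., which proves the lemma.

From now on assume 3(a). Choose $J$ with $\log m\ll J\ll t/m$ and $J\le\log^2m$. By (11) and Markov's inequality, from an aligned wedge the following holds with probability at least $1-C\sqrt\zeta$, for large $m$:
$$\omega(JN)\text{ is aligned},\qquad\|\omega(JN)\|_q\ge\tfrac\zeta2\rho^J\|\omega(0)\|_q .\tag{12}$$

**Step 2 (Recovery).** We claim that any wedge becomes aligned within $(J+3)N$ steps with probability at least $c_0>0$. Normalize $\|\omega\|_q=1$, so that some coordinate has $|\omega_{ij}|\ge1$. Call a pair of agents *crossing* if they belong to different communities.

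First we obtain a large crossing coordinate. Suppose that all crossing coordinates have modulus below $1/2$, so the pair $(i,j)$ is not crossing. Since $d>0$, with probability bounded below there is an agent $k$ in the other community such that $\{j,k\}$ is the only step of the first window involving $i$, $j$ or $k$. The new $(i,k)$ coordinate is then $(\omega_{ij}+\omega_{ik})/2$. Restarting time, we may thus assume that $\|\omega\|_q\le1$ and $|\omega_{ij}|\ge1/4$ for a crossing pair $(i,j)$.

For any matrix $M$,
$$\Delta(M\omega)=\sum_{k<l}\theta_{kl}(M)\,\omega_{kl},\qquad\theta(M)=m^{-2}(M^T\mathbf 1)\wedge(M^T\chi).$$
Take $M=\Phi(JN)$. By transposition and (11), with probability at least $1/2$ the array $m^2\rho^{-J}\theta(M)$ has $q$-norm at most $C$, and its average over $\mathcal V_1\times\mathcal V_2$ has modulus at least one. By Hölder's inequality, a fixed fraction of its crossing entries then have modulus at least $1/2$. Symmetry gives
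$$\mathbb P\{|\theta_{ij}(M)|\ge\tfrac12m^{-2}\rho^J\}\ge c .$$

Prefix a window in which $i$ and $j$ take part in no step. This leaves $\theta_{ij}$ unchanged. We obtain a set $\mathcal A$ of sequences of $(J+1)N$ matrices, with probability at least $c$, on which both properties hold.

For a sequence in $\mathcal A$, form four variants by inserting into the first window a stubborn step at neither, one, or both of $i,j$. The inserted matrices commute to the beginning. The four values of $\Delta$ at the end therefore have mixed second difference $\theta_{ij}\omega_{ij}/4$. At least one of them has modulus at least $m^{-2}\rho^J/128$.

Each insertion multiplies the probability of a sequence by $s_m/m$ and can be made in at least $m$ positions. The original sequence and the positions can be recovered, since an inserted step is the first one involving its agent. Choose the variant that works on the largest share of $\mathcal A$. As $s>0$, there is $\iota\in\{0,1,2\}$ with
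$$\mathbb P\{\|\omega((J+1)N+\iota)\|_q\ge m^{-2}\rho^J/128\}\ge c .\tag{13}$$

Take $\zeta$ so small that $C_1\sqrt\zeta\le1/4$. For unaligned wedges, (9) is then a contraction by the factor $3/4$. So the event in (13) occurs without alignment at any of the times $\iota,\iota+N,\dots,\iota+JN$ with probability at most $Cm(3/4)^J=o(1)$. This proves the claim.

**Step 3 (Cost of a failure).** Let $\omega(0)\ne0$ be aligned, and let $V$ be its plane. For $x\in V$ with $\|x\|_q=1$, an adapted basis ending in $x$ gives $|u(x)|+|v(x)|\ge\zeta$. Thus the average of $|x_i|$ is at least $\zeta/2$.

Since $q>1$, a fraction $c(\zeta)$ of the entries have modulus in $[\zeta/4,C(\zeta)]$. Hence, after decreasing $c(\zeta)$, at least $c(\zeta)m$ such entries lie in one community and in one interval of length $\zeta/16$.

Consider these agents during the first $m$ steps. By bounded differences, with probability $1-e^{-\Omega(m)}$, a fixed fraction take part in no step, and a fixed fraction take part in exactly one step, which is stubborn. The two groups end at distance at least $\zeta/16$. So $F(\Phi(m)x)\ge2\delta$ for some $\delta=\delta(\zeta)>0$.

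The function $F$ is 2-Lipschitz for $\|\cdot\|_q$. A net of bounded size on the unit circle of $V$ therefore gives $F(\Phi(m)x)\ge\delta$ for all unit $x\in V$ simultaneously. Apply Lemma 3 with $\varepsilon=1$, decreasing $\delta$ if needed. With probability $1-te^{-\Omega(m)}$,
$$\|\Phi(t')x\|_q\ge m^{-1}e^{-(\beta+1)t'/m}\|x\|_q\qquad(x\in V,\ t'\le t).$$
Using (4) and an adapted basis of $\Phi(t')V$, we conclude that
$$\|\omega(t')\|_q\ge\tfrac12m^{-2}e^{-2(\beta+1)t'/m}\|\omega(0)\|_q\qquad(t'\le t).\tag{14}$$

**Step 4 (Combining the bounds).** Start from $\mathbf 1\wedge\chi$ and divide time into cycles. A cycle starts at an aligned wedge, runs for $JN$ steps, and then continues, if necessary, until the wedge is aligned. It *fails* if (12) does not hold. Consider the first $L=\lceil t/(JN)\rceil$ cycles. They end at a time $t_*\ge t$, and $LJN=(1+o(1))t$.

Let $D$ be the total length of the failed cycles. Steps 1–2 and the strong Markov property give $\mathbb ED\le C\sqrt\zeta\,t$, with $C$ independent of $\zeta$. Thus $D\le\zeta^{1/4}t$ with probability at least $1-C\zeta^{1/4}$. Since $\log t=o(m)$, w.h.p. (14) holds from the start of every cycle.

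On these events, use (12) for successful cycles and (14) for failed ones:
$$\log\|\omega(t_*)\|_q\ge LJ\log\rho-2(\beta+1)D/m-O(L\log m).$$
The last term is $o(t/m)$ because $J\gg\log m$. Moreover,
$$\sigma_1(t)\sigma_2(t)\ge\sigma_1(t_*)\sigma_2(t_*)\ge m^{-O(1)}\|\omega(t_*)\|_q .$$
Therefore, with probability at least $1-C\zeta^{1/4}-o(1)$,
$$\gamma_1(t)+\gamma_2(t)\le\mu_1+\mu_2+2(\beta+1)\zeta^{1/4}+o(1).$$
Letting $\zeta\to0$ completes the proof. □

## References

[1] Y. Xing and K. H. Johansson, "Transient behavior of gossip opinion dynamics with community structure," arXiv:2205.14784.

[2] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[3] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Mathematics of Operations Research*, vol. 38, 2013.

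[4] F. Fagnani and S. Zampieri, "Randomized consensus algorithms over large scale networks," *IEEE Journal on Selected Areas in Communications*, vol. 26, 2008.

[5] P. Denantes, F. Bénézit, P. Thiran, and M. Vetterli, "Which distributed averaging algorithm should I choose for my sensor network?," in *IEEE INFOCOM*, 2008.

[6] B. Gerencsér and L. Gerencsér, "Tight bounds on the convergence rate of generalized ratio consensus algorithms," *IEEE Transactions on Automatic Control*, vol. 67, 2022.

[7] D. Bajović, J. Xavier, J. M. F. Moura, and B. Sinopoli, "Consensus and products of random stochastic matrices: Exact rate for convergence in probability," arXiv:1202.6389.

[8] S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang, "A phase transition for repeated averages," *Annals of Probability*, vol. 50, 2022.

[9] P. Caputo, M. Quattropani, and F. Sau, "$L^2$-cutoff for the averaging process on random regular graphs," arXiv:2603.00705.

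[10] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," arXiv:1206.0992.

[11] B. Derrida and H. Spohn, "Polymers on disordered trees, spin glasses, and traveling waves," *Journal of Statistical Physics*, vol. 51, 1988.

[12] J. Cook and B. Derrida, "Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights," *Journal of Statistical Physics*, vol. 61, 1990.

[13] B. Derrida, M. R. Evans, and E. R. Speer, "Mean field theory of directed polymers with random complex weights," *Communications in Mathematical Physics*, vol. 156, 1993.

[14] F. Comets, G. Moreno, and A. F. Ramírez, "Random polymers on the complete graph," *Bernoulli*, vol. 25, 2019.

[15] F. Bassetti and L. Ladelli, "Self-similar solutions in one-dimensional kinetic models: A probabilistic view," *Annals of Applied Probability*, vol. 22, 2012.

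[16] J. F. C. Kingman, "The first birth problem for an age-dependent branching process," *Annals of Probability*, vol. 3, 1975.

[17] J. D. Biggins, "Martingale convergence in the branching random walk," *Journal of Applied Probability*, vol. 14, 1977.

[18] H. Furstenberg and H. Kesten, "Products of random matrices," *Annals of Mathematical Statistics*, vol. 31, 1960.

[19] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Mathematics of the USSR-Izvestiya*, vol. 11, 1977.

[20] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Annals of Mathematical Statistics*, vol. 36, 1965.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
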